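# AN UNKNOWN NUMBER OF SENSORS FORCES CLUSTERIZATION IN D-OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Daon's relaxed model of D-optimal design, in which measurements are unit vectors in a Hilbert space and the noise is iid. For a known number of measurements, this model permits clusterization but does not require it. We let the experiment stop at a random time, uniform on $\{1,\dots,m\}$ or with a similarly slowly varying law. We prove that every optimal design then splits into $O(K^4\varepsilon^{-1}\log m)$ clusters of diameter at most $\varepsilon$, where $K$ is essentially the number of modes that $m$ measurements resolve. For the one-dimensional heat equation this is $O(\varepsilon^{-1}\log^3 m)$. Under a mild regularity condition on the prior spectrum, we also find the sharp asymptotic loss from not knowing when to stop. Greedy design attains it exactly when the prior precisions, in units of the noise precision, are equidistributed modulo one.

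## 1. Introduction

A Bayesian D-optimal design maximizes the expected information gain of an experiment [1]. In inverse problems, such designs often spend several sensors on what is essentially one measurement. Daon [3] studied this *sensor clusterization* in a relaxed model, where a measurement may be any unit vector $o_j$ of a Hilbert space. With iid noise and a given number of measurements, the optimum is found by water-filling: the lowest posterior precisions are raised to a common level. This determines $\sum_j o_jo_j^*$ but not its terms. Accordingly, [3, Section 6] leaves open what makes clustered designs strictly better than others.

Our starting point is Figure 2 of [3], which shows water-filling as a process, one measurement at a time. No actual sequence of measurements can follow this process, because a rank-one update cannot raise both copies of a double eigenvalue. This suggests a question: *what does an optimal design look like if the experiment may be stopped at any time?* We show that it must be clustered. Thus uncertainty about the number of sensors is one answer to the problem left open in [3].

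### 1.1. Related Work

For a fixed number of measurements, the relaxed problem is a frame completion problem. It was solved by Massey, Ruiz and Stojanoff [10] and by Fickus, Marks and Poteet [4]. Kleywegt, Milz, Singh and Xie [6] recently treated it as a design problem with general spectral criteria. The description of a frame by the interlacing spectra of its partial sums is the eigensteps method of [2], which we use throughout. These works optimize only the final spectrum.

Liu, Chong and Scharf [9] study greedy design in the finite-dimensional version of our model. They show that it selects prior eigenvectors, give an arithmetic condition under which it is optimal for a particular number of measurements, and show that it is not optimal in general. We know of no earlier result that forces repetition in all optimal designs of the relaxed model, or that determines the sharp constant below.

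Our linear program is a preemptive scheduling problem of the kind considered by McNaughton [11]. It can also be read as optimal transport with a capacity constraint [7]. The main estimate adapts the cutoff argument behind Caccioppoli's inequality.

### 1.2. Contribution

Let $L_t$ be the water level after $t$ measurements and $k_t$ the number of modes under water. Let $K$ be the number of modes below level $L_m+1$. Section 2 gives the definitions.

Our main result, Theorem 4.1, holds for every prior. It assumes that the probabilities $w_t$ of stopping at $t$ satisfy $|\log(w_{t+1}/w_t)|\le\kappa/t$. It says that in every optimal design, measurement $t+k_t$ nearly repeats measurement $t$. Outside $O(K^2)$ exceptional indices, the *sum* of the errors in these repetitions is $O(K^4\log m)$. On average the posterior spectrum is also close to a staircase with steps $1/k_t$, in place of the flat spectrum of water-filling. The factor $\log m$ cannot be removed (Proposition 4.3).

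Theorem 5.1 concerns infinite sequences of measurements, under the condition (5.1) on the prior spectrum. The smallest possible asymptotic loss relative to water-filling is $k_t/(48L_t^2)$. The theorem also determines when greedy design attains it.

### 1.3. An Example of Forced Clusterization

Take the example of [3]: the heat equation on $[0,\pi]$ with Dirichlet conditions, prior covariance $(-\Delta)^{-1}$ and observation time $T>0$. Let measurements be unit vectors of $L^2(0,\pi)$. The prior variances of the observed modes are $\lambda_i=i^{-2}e^{-2Ti^2}$, so $K=O(\sqrt{\log m})$.

Fix $n\ge2$ and look at resolution $\varepsilon=cm^{-1/n}$, with $c$ small. If $m$ is known, some optimal design needs $m^{1-o(1)}$ clusters of diameter $\varepsilon$ (Proposition 4.4). If the stopping time is uniform on $\{1,\dots,m\}$, every optimal design fits in $O(m^{1/n}\log^3m)$ such clusters.

### 1.4. Remarks to the Reader

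Sections 3 and 4 prove the main result, using two lemmas from the appendix. Section 5 depends only on Section 2. We treat neither correlated model error nor point sensors. The main bound is informative when $K^4\log m=o(m)$. This covers the heat equation, and also $\lambda_i\asymp i^{-\eta}$ with $\eta>3$, for which $K\asymp m^{1/(\eta+1)}$.

## 2. Preliminaries and Notation

### 2.1. The Relaxed Model

Let $\mathcal F$ be the forward operator, $\Gamma_{\rm pr}$ the prior covariance and $\sigma^2>0$ the noise variance. We assume that $\mathcal F\Gamma_{\rm pr}\mathcal F^*$ is an injective trace-class operator on an infinite-dimensional real Hilbert space. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $e_i$. Put
$$a_i:=\sigma^2/\lambda_i,\qquad N(x):=\#\{i:a_i\le x\},\qquad \mathcal H_k:=\operatorname{span}(e_1,\dots,e_k).$$

A design is a sequence of unit vectors $o_1,o_2,\dots$, and $\mathcal O_t$ denotes the first $t$ of them. The rescaled posterior precision and the expected information gain [1, 3] are
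$$P_t:=\sigma^2(\mathcal F\Gamma_{\rm pr}\mathcal F^*)^{-1}+\sum_{s\le t}o_so_s^*,\qquad \Psi(\mathcal O_t):=\tfrac12\log\det\big(P_0^{-1/2}P_tP_0^{-1/2}\big).$$
The sign of a measurement is irrelevant. We therefore use the distance $\operatorname{dist}(o,o'):=\|oo^*-o'o'^*\|$, which is the sine of the angle between the two lines.

### 2.2. Rank-One Updates

The eigenvalues $\mu_1(t)\le\mu_2(t)\le\cdots$ of $P_t$ interlace:
$$\mu_i(t-1)\le\mu_i(t)\le\mu_{i+1}(t-1).\tag{2.1}$$
Conversely, in finite dimensions every spectrum satisfying (2.1) is produced by some update $oo^*$, and $\|o\|^2$ is the increase of the trace [5, Section 4.3].

Define $E_t:=\bigcup_i[\mu_i(t-1),\mu_i(t))$. Krein's formula for rank-one perturbations [12, Chapter 11] states that $|E_t|=1$ and
$$1+\langle(P_{t-1}-z)^{-1}o_t,o_t\rangle=\exp\int_{E_t}\frac{dx}{x-z},\qquad z\notin[a_1,\infty).\tag{2.2}$$
Put $n_t:=\sum_{s\le t}\mathbf 1_{E_s}$. Telescoping, and then (2.2) at $z=0$ with the matrix determinant lemma [3, Lemma A.2], give
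$$n_t(x)=N(x)-\#\{i:\mu_i(t)\le x\}\le N(x),\qquad \Psi(\mathcal O_t)=\frac12\int n_t(x)\frac{dx}x.\tag{2.3}$$

**Observation 2.1.** Suppose $E_t$ is bounded. Then $o_t$ is orthogonal to every eigenvector of $P_{t-1}$ whose eigenvalue exceeds $\sup E_t$, and for all real $c$,
$$\|(P_{t-1}-c+\tfrac12)o_t\|^2=\int_{E_t}(x-c)^2dx-\tfrac1{12}.\tag{2.4}$$

*Proof.* The right side of (2.2) has no pole beyond $\sup E_t$, which gives the first claim. For the second, shift so that $c=0$ and expand (2.2) at infinity. This yields $\langle P_{t-1}o_t,o_t\rangle=\int_{E_t}x-\frac12$ and $\|P_{t-1}o_t\|^2=\int_{E_t}x^2-\int_{E_t}x+\frac16$. Combining the two gives (2.4). □

### 2.3. Water-Filling

Define $L_t$ and $k_t$ by
$$\int_0^{L_t}N(x)\,dx=\sum_i(L_t-a_i)_+=t,\qquad k_t:=N(L_t).$$
Since $\sum1/a_i<\infty$, we have $N(x)=o(x)$. Also $L_t\le a_1+t$, so $k_t=o(t)$.

A positive semidefinite operator whose trace is an integer $n$ larger than its rank is a sum of $n$ terms $oo^*$ with $\|o\|=1$ [3, Lemma B.2]. Together with (2.3), this shows that when $k_t<t$ the best value for $t$ measurements is
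$$\Psi_t^\star=\frac12\int_0^{L_t}N(x)\frac{dx}x,\tag{2.5}$$
attained exactly when $\mu_i(t)=\max(a_i,L_t)$ for all $i$. For large $t$, a design that was optimal at both $t$ and $t+1$ would have $\mu_1(t+1)=L_{t+1}>L_t=\mu_2(t)$. This contradicts (2.1).

## 3. The Constrained Optimization Problem of Randomly Stopped Design

Suppose the experiment stops after $t$ measurements with probability $w_t>0$, $1\le t\le m$, independently of the parameter and the noise. Its expected information gain is
$$\Psi_w:=\sum_{t=1}^mw_t\Psi(\mathcal O_t)=\frac12\sum_{t=1}^mW_t\int_{E_t}\frac{dx}x,\qquad W_t:=\sum_{s\ge t}w_s.\tag{3.1}$$
Maximizers exist. Indeed, $\Psi_w$ is weakly continuous on a product of unit balls, and lengthening a vector does not decrease it. In this section we fix a maximizer and put $K:=N(L_m+1)$.

### 3.1. A Linear Program

The sets $E_t$ satisfy linear constraints, and relaxing them to densities gains nothing.

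**Lemma 3.1** (Proved as Lemma A.1 in the appendix). *Let $s_1,\dots,s_m:(0,\infty)\to[0,1]$ satisfy $\int s_t=1$ and $\sum_ts_t\le N$. Then some design has $2\Psi(\mathcal O_t)\ge\sum_{r\le t}\int s_r(x)\,dx/x$ for all $t\le m$.*

Hence $s_t=\mathbf 1_{E_t}$ maximizes $\sum_tW_t\int s_t\,dx/x$ under these constraints. One may think of $t$ as a job of unit length and of $N(x)$ as the number of machines available at time $x$.

### 3.2. Necessary Conditions for Optimal Design

Replace the constraints $\int s_t=1$ by $\int s_t=\ell_t$. The optimal value is a finite concave function of $\ell\in[0,\infty)^m$, so it has a supergradient $u$ at $(1,\dots,1)$. Put
$$p_t(x):=W_t/x-u_t,\qquad J(x):=\{t:x\in E_t\}.$$
Then the indicators maximize $\sum_t\int s_tp_t$ with no constraint on their masses. Consequently, for almost every $x$,
$$J(x)\ \text{maximizes}\ \sum_{t\in J}p_t(x)\ \text{among sets with}\ |J|\le N(x).\tag{3.2}$$
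Let $\alpha_t$ and $\beta_t$ be the essential infimum and supremum of $E_t$. From now on we discard a null set of points, so that (3.2) always holds and $E_t\subseteq[\alpha_t,\beta_t]$.

Each $p_t$ is strictly decreasing, and so is $p_r-p_t$ for $r<t$. Thus (3.2) has two consequences.

- **(O)** If $r<t$, there are no points $x<y$ with $x\in E_t\setminus E_r$ and $y\in E_r\setminus E_t$. Otherwise $p_r-p_t$ would be $\le0$ at $x$ and $\ge0$ at $y$.
- **(F)** If $z<y$, $z\notin E_t$ and $y\in E_t$, then $|J(z)|=N(z)$. This is because $p_t(z)>p_t(y)\ge0$.

For $1\le k\le K$, define
$$B_k:=20+2K/k,\qquad \mathcal T_k:=\{1\le t\le m:\ a_k+B_k\le L_t\le a_{k+1}-B_k\}.$$
Each $\mathcal T_k$ is a set of consecutive integers. Levels in $[a_k,a_{k+1})$ are spaced $1/k$ apart. So at most $\sum_k2(kB_k+1)\le46K^2$ indices lie in no $\mathcal T_k$.

**Lemma 3.2** (Localization). *The sequences $\alpha_t$ and $\beta_t$ are nondecreasing, and $\alpha_t\le L_t\le\beta_t\le L_m+1$. If $t\in\mathcal T_k$, then $E_t\subseteq[L_t-3,L_t+3]$.*

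*Proof.* Let $y\in E_t$. By (F), and since $N$ is nondecreasing and $|E_t|=1$,
$$\int_0^{y-1}N\le\int_{(0,y)\setminus E_t}N\le m.$$
Hence $\beta_t\le L_m+1$.

Let $r<t$. The sets $E_r\setminus E_t$ and $E_t\setminus E_r$ have equal measure, and by (O) the first lies to the left of the second. This gives $\alpha_r\le\alpha_t$ and $\beta_r\le\beta_t$. It follows that $E_1,\dots,E_t$ lie below $\beta_t$, so $t\le\int_0^{\beta_t}N$. By (F), $\int_0^{\alpha_t}N\le t-1$. Thus $\alpha_t\le L_t\le\beta_t$.

Now take $x<z<y$ with $x,y\in E_t$ and $z\notin E_t$, and let $r\in J(z)$. By (O), $x\in E_r$ if $r<t$, and $y\in E_r$ if $r>t$. So $J(z)\subseteq J(x)\cup J(y)$. Each $E_r$ has measure one, so (F) gives
$$\int_{(x,y)\setminus E_t}N\le N(x)+N(y)\le2K.\tag{3.3}$$
Let $t\in\mathcal T_k$. If $\alpha_t\le a_k+1$ or $\beta_t\ge a_{k+1}-1$, then $(\alpha_t,\beta_t)\setminus E_t$ contains a set of measure at least $B_k-2$ on which $N=k$. As $k(B_k-2)>2K$, this contradicts (3.3). So $N=k$ on $[\alpha_t,\beta_t]$, and (3.3) gives $k(\beta_t-\alpha_t-1)\le2k$. □

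## 4. Analysis of Optimal Designs — Random Stopping

**Theorem 4.1.** *Let $m\ge2$, and suppose that $w_t>0$ and $|\log(w_{t+1}/w_t)|\le\kappa/t$ for $1\le t<m$. Let $K=N(L_m+1)$. For every maximizer of $\Psi_w$ there is a set $\mathcal G\subseteq\{t:t+k_t\le m\}$, missing at most $62K^2$ of the indices $1,\dots,m$, such that*
$$\sum_{t\in\mathcal G}\operatorname{dist}(o_{t+k_t},o_t)\le CK^4\log m,\tag{4.1}$$
$$\sum_{t\in\mathcal G}\sum_{i=1}^{k_t}\Big|\mu_i(t)-L_t-\frac{2i-k_t-1}{2k_t}\Big|\le CK^3\log m.\tag{4.2}$$
*For each $0<\varepsilon\le1$, the measurements can be partitioned into at most $CK^4\varepsilon^{-1}\log m$ clusters of diameter at most $\varepsilon$. The constant $C$ depends only on $\kappa$.*

In Sections 4.1–4.3, all implicit constants depend only on $\kappa$.

### 4.1. The Staircase

Fix $k$ with $\mathcal T:=\mathcal T_k=\{t_0,\dots,t_1\}$ nonempty, and let $\mathcal T':=\{t:t_0+8k\le t\le t_1-8k\}$. On $\mathcal T$ we have $k_t=k$, $t\ge20k$ and $kL_t=t+\sum_{i\le k}a_i$.

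By Lemma 3.2, the sets $E_1,\dots,E_{t_1}$ lie strictly below $a_{k+1}$. Observation 2.1 and induction give $o_1,\dots,o_{t_1}\in\mathcal H_k$. For $t_0\le t<t_1$ we claim that
$$\mu_1(t),\dots,\mu_k(t)\in[L_t-3,L_t+3],\qquad\sum_{i\le k}\mu_i(t)=kL_t.\tag{4.3}$$
Indeed, $n_t=0$ above $\beta_t$, so $\mu_k(t)\le\beta_t$ by (2.3). Also $n_t=N$ below $\alpha_{t+1}$ by (F), so $\mu_1(t)\ge\alpha_{t+1}$. These $k$ eigenvalues are therefore those of $P_t$ on $\mathcal H_k$, and their sum is its trace there.

We compare the design with an exactly periodic pattern. Define
$$c_t:=L_t-\frac1{2k},\qquad I_t:=[c_t-\tfrac12,c_t+\tfrac12),\qquad\nu_i(t):=L_t+\frac{2i-k-1}{2k}.$$
One passes from $\nu(t-1)$ to $\nu(t)$ by adding one to the lowest entry, which is $c_t-\frac12$. Put
$$f_t:=\mathbf 1_{E_t}-\mathbf 1_{I_t},\qquad D_t(x):=\#\{i\le k:\nu_i(t)\le x\}-\#\{i\le k:\mu_i(t)\le x\}.$$
Then $D_t-D_{t-1}=f_t$ and $\|D_t\|_1=\sum_{i\le k}|\mu_i(t)-\nu_i(t)|$. By (4.3), for $t_0\le t<t_1$ the function $D_t$ has integral zero and is supported in $\Omega_t:=[L_t-3,L_t+3]$.

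The basic error is
$$\rho_t:=\|(P_{t-1}-c_t+\tfrac12)o_t\|,\qquad S:=\sum_{t\in\mathcal T}\rho_t.$$
By (2.4), $\rho_t^2=\int f_t(x)(x-c_t)^2dx$, and in particular $\rho_t\le4$. Let $\delta=|E_t\setminus I_t|=|I_t\setminus E_t|$. The integral is smallest when both differences are packed against the endpoints of $I_t$, so
$$\rho_t^2\ge2\int_0^{\delta/2}\big[(\tfrac12+y)^2-(\tfrac12-y)^2\big]dy=\delta^2/2.$$
Hence $\|f_t\|_1=2\delta\le3\rho_t$.

For $t\in\mathcal T'$, the functions $D_t$ and $D_{t-7k}$ have disjoint supports. Thus $\|D_t\|_1\le\sum_{t-7k<r\le t}\|f_r\|_1$, and
$$\sum_{t\in\mathcal T'}\|D_t\|_1\le21kS.\tag{4.4}$$

### 4.2. The Main Estimate

The set $\mathcal T$ may be very long, but $S$ is only logarithmic in its length.

**Lemma 4.2.** $S\le Ck\log m$.

*Proof.* Since $\rho_t\le4$, we may assume that $\mathcal T'$ is nonempty.

*Step 1: a variational inequality.* Let $\Omega:=(L_{t_0}+3,L_{t_1}-3)$, which contains $\Omega_t$ for $t\in\mathcal T'$. For $x\in\Omega$, (F) and Lemma 3.2 give $|J(x)|=k$, $J(x)\subseteq\mathcal T$, and $|x-L_r|\le3$ for $r\in J(x)$.

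Let $h(x)$ be the $k$th largest of $p_1(x),\dots,p_m(x)$. This function is continuous and piecewise smooth. By (3.2), $h(x)=\min_{r\in J(x)}p_r(x)$ on $\Omega$, with $p_t\ge h$ on $E_t$ and $p_t\le h$ off $E_t$. Therefore
$$\int f_t\,(h-p_t)\le0,\qquad t\in\mathcal T'.$$

Let $W(x)$ be the piecewise linear function with $W(c_t)=W_t$ for $t\in\mathcal T$. Its slope on $(c_t,c_{t+1})$ is $-kw_t$. Choose $\Phi$ with $\Phi'=-W(x)/x^2$, and set
$$\psi:=h-\Phi,\qquad V_t:=\Phi-p_t-(\Phi-p_t)(c_t).$$
Since $\int f_t=0$, we obtain
$$\int f_tV_t\le-\int f_t\psi,\qquad t\in\mathcal T'.\tag{4.5}$$

*Step 2: bounds on $V_t$ and $\psi$.* Put $\gamma_t:=kw_t/c_t^2$. We have $kc_t\ge t-\frac12$ and $t\ge20k$. The hypothesis on $w$ gives $w_r/w_t=1+O(k/t)$ and $\gamma_r\asymp\gamma_t$ whenever $r,t\in\mathcal T$ and $|r-t|\le7k$. It also gives $\gamma_t/\gamma_{t+1}=1+O(1/t)$. So for $t\in\mathcal T$ and $x\in\Omega$ with $|x-c_t|\le4$,
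$$V_t'(x)=\frac{W_t-W(x)}{x^2}=\gamma_t(x-c_t)\big(1+O(k/t)\big).\tag{4.6}$$
Integrating, and using $\|f_t\|_1\le3\rho_t$, we find
$$\int f_tV_t\ge\gamma_t\Big(\frac{\rho_t^2}2-\frac{Ck\rho_t}t\Big),\qquad t\in\mathcal T'.\tag{4.7}$$

At almost every $x\in\Omega_t$ we have $\psi'(x)=-V_r'(x)$ for some $r\in J(x)$, and $|r-t|\le6k$. By (4.6), $|\psi'|\le C\gamma_t$ on $\Omega_t$. Since $\int D_t=0$,
$$\Big|\int D_t\psi\Big|\le C\gamma_t\|D_t\|_1,\qquad t\in\mathcal T'.\tag{4.8}$$

*Step 3: a cutoff.* Let
$$\omega_t:=\big(\min\{t-t_0-8k,\ t_1-8k-t\}\big)_+,\qquad\theta_t:=\omega_t/\gamma_t.$$
Since $\omega_t\le t$ and $|\omega_{t+1}-\omega_t|\le1$, we have $\gamma_t|\theta_{t+1}-\theta_t|\le C$ on $\mathcal T'$. Multiply (4.5) by $\theta_t$, sum over $t$, and sum by parts using $f_t=D_t-D_{t-1}$. Then (4.7), (4.8) and (4.4) give
$$\frac12\sum_t\omega_t\rho_t^2\le CkS+\sum_{t\in\mathcal T'}(\theta_{t+1}-\theta_t)\int D_t\psi\le C'kS.$$

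At most $16k+2$ indices of $\mathcal T$ have $\omega_t=0$, and $\sum_{\omega_t>0}1/\omega_t\le2(1+\log m)$. By Cauchy–Schwarz,
$$S\le4(16k+2)+(CkS\log m)^{1/2},$$
which proves the lemma. □

### 4.3. Sensor Clusterization

It remains to pass from spectra to vectors. Measuring an exact eigenvector of $P_{t-1}$ leaves $\exp(2\pi iP_{t-1})$ unchanged. A stable form of this observation (Lemma A.2), applied on $\mathcal H_k$, gives
$$\operatorname{dist}(o_{t+k},o_t)\le8\pi k\sum_{s=t}^{t+k}\rho_s,\qquad t\in\mathcal T'.\tag{4.9}$$

*Proof of Theorem 4.1.* Let $\mathcal G$ be the union of the sets $\mathcal T'$ over $k\le K$. It misses at most $46K^2+16K^2$ indices. By (4.9) and Lemma 4.2, each $k$ contributes $O(k^3\log m)$ to (4.1). By (4.4), it contributes $O(k^2\log m)$ to (4.2). Summing over $k$ proves both bounds.

The map $t\mapsto t+k_t$ is strictly increasing. Linking each $t\in\mathcal G$ to $t+k_t$ therefore partitions $\{1,\dots,m\}$ into chains. Each chain ends outside $\mathcal G$, so there are at most $62K^2$ chains. Their total length in the metric $\operatorname{dist}$ is bounded by (4.1). Follow each chain, and start a new cluster whenever the length accumulated in the current one would exceed $\varepsilon$. This produces at most $62K^2+CK^4\varepsilon^{-1}\log m$ clusters. □

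### 4.4. Sharpness

The repetitions need not be exact, and the logarithm in (4.1) is necessary.

**Proposition 4.3.** *Let $m$ be even, $w_t=1/m$, $a_1=1$, $a_2=2$ and $a_3>m+3$, so that $K=k_t=2$. Every maximizer satisfies $\operatorname{dist}(o_{t+2},o_t)\asymp1/t$ for even $t\le m-2$, with absolute constants.*

*Proof.* By Lemma 3.2 and Observation 2.1, all measurements lie in $\mathcal H_2$. Identify this plane with $\mathbb C$, and put $v_t:=o_t^2$, $z_0:=-1$ and $z_t:=z_{t-1}+v_t$. Then
$$4\det(P_t|_{\mathcal H_2})=(t+3)^2-|z_t|^2,\qquad\operatorname{dist}(o_s,o_t)=\tfrac12|v_s-v_t|.$$

For odd $t$, maximize the sum of the terms $t$ and $t+1$ of (3.1) subject only to $|z_t|+|z_{t+1}|\ge1$. Differentiation shows that the unique optimal moduli are $\frac12-\xi$ and $\frac12+\xi$. Here $\xi=\xi(y)\in(0,\frac12)$ solves
$$\xi(2y^2+1-2\xi^2)=y,\qquad y=t+\tfrac72.$$
We have $\frac13<\xi y<\frac12$, so $\xi'=(1-4\xi y)/(2y^2+1-6\xi^2)\asymp-y^{-2}$. These moduli therefore satisfy $|z_t|+|z_{t+1}|-1\asymp t^{-2}$ for even $t\ge2$. They obey all the triangle inequalities required by $|z_t-z_{t-1}|=1$. Hence all the pairwise maxima can be attained together, and every maximizer attains them.

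For even $t$, the equality case of the triangle inequality gives $v_t=z_t/|z_t|$ and $v_{t+2}=-z_{t+1}/|z_{t+1}|$. Thus
$$1=|z_{t+1}-z_t|^2=(|z_t|+|z_{t+1}|)^2-|z_t||z_{t+1}|\,|v_t-v_{t+2}|^2,$$
and $|v_t-v_{t+2}|\asymp1/t$. □

The random stopping is also essential.

**Proposition 4.4.** *Fix the prior, $\sigma$, and $n\ge1$. For all large $m$, some maximizer of $\Psi(\mathcal O_m)$ contains at least $cL_m\ge cm/k_m$ vectors at mutual distance at least $cm^{-1/n}$, where $c>0$ does not depend on $m$.*

*Proof.* Let $q$ be the largest odd integer with $q^n\le L_m$. Consider the $q^n$ vectors
$$n^{-1/2}\sum_{j=1}^n(\cos\phi_j\,e_{2j-1}+\sin\phi_j\,e_{2j}),\qquad\phi_j\in\tfrac{2\pi}q\{0,\dots,q-1\}.$$
Since $q$ is odd, their mutual distances are at least a constant times $1/q$. Their projections $oo^*$ sum to $q^n/(2n)$ times the identity on $\mathcal H_{2n}$. Subtract this sum from $\sum_i(L_m-a_i)_+e_ie_i^*$. For large $m$, the remainder is positive semidefinite and has integer trace $m-q^n>k_m$. By Section 2.3 it supplies the remaining measurements. □

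## 5. Analysis of Optimal Designs — Indefinite Horizon

We now consider an infinite design and measure its loss at every large $t$:
$$R_t:=\Psi_t^\star-\Psi(\mathcal O_t),\qquad r_t:=L_t^2R_t/k_t.$$
A design is *greedy* if each $o_t$ maximizes $\Psi(\mathcal O_t)$ given its predecessors. Equivalently, $o_t$ is a lowest eigenvector of $P_{t-1}$.

**Theorem 5.1.** *Assume that*
$$N(x+1)/N(x)\to1\quad\text{as }x\to\infty.\tag{5.1}$$

1. *Every design has $\limsup r_t\ge1/48$.*
2. *Some design has $r_t\to1/48$, with at most $2k_t+2$ distinct vectors among its first $t$.*
3. *A greedy design has $r_t\to1/48$ if $(a_i)$ is equidistributed modulo one. Otherwise it has $1/48<\limsup r_t\le1/16$.*

By Weyl's theorems [8, Chapter 1], greedy design therefore attains the optimal constant in the heat example for almost every $\sigma$. For $\lambda_i=i^{-2}$ it does so exactly when $\sigma^2$ is irrational.

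### 5.1. The Lower Bound

Subtract (2.3) from (2.5). The functions $N\mathbf 1_{(0,L_t)}$ and $n_t$ have the same integral, so
$$2R_t=\int_0^{L_t}(N-n_t)\Big(\frac1y-\frac1{L_t}\Big)dy+\int_{L_t}^\infty n_t\Big(\frac1{L_t}-\frac1y\Big)dy.$$
Fix $q>2$, let $x\to\infty$, and put $k=N(x)$ and $\mathcal W=\{t:x\le L_t\le x+q\}$. Since $N-n_t\ge\sum_{s>t}\mathbf 1_{E_s}$, we have $\sum_{t\in\mathcal W}2R_t\ge\sum_s\int_{E_s}Y_s$, where
$$Y_s(y):=\sum_{t\in\mathcal W,\ t<s}\Big(\frac1y-\frac1{L_t}\Big)_++\sum_{t\in\mathcal W,\ t\ge s}\Big(\frac1{L_t}-\frac1y\Big)_+.$$

By (5.1), the levels $L_t$, $t\in\mathcal W$, have spacing $(1+o(1))/k$. Suppose $x+1\le L_s\le x+q-1$. The function $Y_s$ is nonincreasing to the left of $L_s$ and nondecreasing to the right. A Riemann sum on $[L_s-1,L_s+1]$ then gives, uniformly in $y$ and $s$,
$$Y_s(y)\ge\frac k{x^2}\Big(\tfrac12\min\{|y-L_s|,1\}^2-o(1)\Big).$$
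As $|E_s|=1$, it follows that $\int_{E_s}Y_s\ge kx^{-2}(\frac1{24}-o(1))$.

There are $(q-2+o(1))k$ such indices $s$, and $|\mathcal W|=(q+o(1))k$. So the average of $r_t$ over $\mathcal W$ is at least $(1-2/q)/48-o(1)$. Letting $q\to\infty$ proves part 1. □

### 5.2. Greedy Designs

In this subsection and the next, eigenvalues keep their initial labels and are not sorted. Let $\ell$ be the least eigenvalue of $P_t$, and put $k=N(\ell)$. The designs considered here satisfy
$$\mu_i\in[\ell,\ell+3]\quad(i\le k),\qquad\mu_i=a_i\quad(i>k).\tag{5.2}$$
Then $\ell\le L_t\le\ell+3$, and $k_t-k=o(k)$ by (5.1). Also $\sum_{i\le k_t}(\mu_i-L_t)=0$. Expanding $2R_t=\sum_{i\le k_t}\log(L_t/\mu_i)$ to second order gives
$$r_t=\tfrac14\operatorname{Var}(\mu_1,\dots,\mu_k)+o(1),\tag{5.3}$$
where $\operatorname{Var}$ is the empirical variance.

A greedy step adds one to the least eigenvalue. Hence, for $i\le k$, we have $\mu_i\in[\ell,\ell+1]$ and $\mu_i\equiv a_i$ modulo one. The variance is at most $\frac14$, and it tends to $\frac1{12}$ if $(a_i)$ is equidistributed.

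For the converse, take a large $x$ and now put $k=N(x)$. When $\ell$ first reaches or passes $x$, the first $k$ labels have values $y_1\le\dots\le y_k$ in $[x,x+1)$. Extend this sequence by $y_{i+k}=y_i+1$. Write $y_i=i/k+z_i$, so that $z$ has period $k$.

While $\ell<x+1$, these labels pass through all the states $(y_{j+1},\dots,y_{j+k})$, $0\le j<k$. Only $o(k)$ further labels enter (5.3). The covariance between $i/k$ and $z_{j+i}$ averages to zero over $j$, so
$$\frac1k\sum_{j=0}^{k-1}\operatorname{Var}(y_{j+1},\dots,y_{j+k})=\frac{k^2-1}{12k^2}+\operatorname{Var}(z_1,\dots,z_k).$$
Thus $\limsup r_t=1/48$ forces $\operatorname{Var}(z)\to0$ as $x\to\infty$. For each fixed integer $n\neq0$ and $k>|n|$,
$$\Big|\frac1k\sum_{j\le k}e^{2\pi ina_j}\Big|\le2\pi|n|\operatorname{Var}(z)^{1/2}\to0.$$
By (5.1), $N(a_j)=j+o(j)$, so this convergence holds along all $k$. Weyl's criterion completes the proof of part 3. □

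### 5.3. An Optimal Design

We modify the greedy rule once for each pair of modes. Maintain a labelled orthonormal eigenbasis, starting from $(e_i)$. Let $\delta_1,\delta_2,\dots$ be independent and uniform on $[0,1]$. At each step, measure a basis vector with least eigenvalue, with one exception.

The exception occurs when the rule first selects the label $2j$. At that moment $\ell=a_{2j}$, and label $2j-1$ has a value $p\in[\ell,\ell+1]$. Take the following two steps instead.

- Measure $e_{2j-1}$, which raises $p$ to $p+1$.
- Measure a unit vector in $\operatorname{span}(e_{2j-1},e_{2j})$ that changes the eigenvalues $(a_{2j},\,p+1)$ into $(a_{2j}+\delta_j,\,p+2-\delta_j)$, and update the two basis vectors.

The second step is possible by Section 2.2, since the two spectra interlace.

Condition (5.2) holds at all times. For every pair with $a_{2j}<\ell-2$, both eigenvalues lie in $[\ell,\ell+1]$, and they are congruent modulo one to $a_{2j-1}-\delta_j$ and $a_{2j}+\delta_j$. By (5.1), such pairs account for all but $o(k)$ of the first $k=N(\ell)$ labels.

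Each of these residues is uniformly distributed, and different pairs are independent. By the strong law of large numbers and Weyl's criterion, the sequence of residues is almost surely equidistributed. Fix such an outcome. Then (5.3) gives $r_t\to1/48$.

Each pair uses at most four distinct measurement vectors, and at most $(k_t+1)/2$ pairs are used by time $t$. This proves part 2. □

## 6. Conclusion

With a known number of measurements, the relaxed model has optimal designs that are widely spread. A slowly varying random stopping time removes this freedom. When the prior spectrum decays fast enough, every optimal design cycles through slowly changing measurements, and its spectrum stays near a staircase on average. We do not know the best power of $K$ in Theorem 4.1. It would also be interesting to know what survives under correlated model error, where the criterion no longer depends only on the spectrum of $P_t$.

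## Appendix A. Widely Applicable Lemmas

**Lemma A.1.** *Let $s_1,\dots,s_m:(0,\infty)\to[0,1]$ satisfy $\int s_t=1$ and $\sum_ts_t\le N$. Then some design has $2\Psi(\mathcal O_t)\ge\sum_{r\le t}\int s_r(x)\,dx/x$ for all $t\le m$.*

*Proof.* Since $N\ge m$ on $[a_m,\infty)$, we may move the mass of each $s_t$ beyond $a_m$ onto an interval starting at $a_m$. This does not decrease $\int s_t\,dx/x$. So assume all $s_t$ vanish beyond $a_m+1$. Define
$$G_t(x):=\int_0^x\Big(N-\sum_{r\le t}s_r\Big),\qquad M_j(t):=\max_{x\ge0}\big(jx-G_t(x)\big),\qquad\mu_j(t):=M_j(t)-M_{j-1}(t).$$
Then $M_0(t)=0$ and $\mu_j(0)=a_j$.

We check (2.1). Put $g_j(x):=jx-G_{t-1}(x)$ and $A(x):=\int_0^xs_t$, so that $M_j(t-1)=\max g_j$ and $M_j(t)=\max(g_j+A)$. The function $A$ is nondecreasing and 1-Lipschitz. Hence, for all $x,y\ge0$,
$$g_j(x)+(g_{j-1}+A)(y)\le(g_j+A)(x\vee y)+g_{j-1}(x\wedge y),$$
$$(g_j+A)(x)+g_j(y)\le g_{j+1}(x\vee y)+(g_{j-1}+A)(x\wedge y).$$
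Maximizing the first line gives $\mu_j(t-1)\le\mu_j(t)$. Maximizing the second gives $\mu_j(t)\le\mu_{j+1}(t-1)$.

Choose $n$ with $a_n\ge a_m+1$. For $j\ge n$, the function $jx-G_t(x)$ is nondecreasing up to $a_j$, and $G_t=G_0-t$ from there on. So $M_j(t)=M_j(0)+t$. Thus only the first $n$ eigenvalues move, and their sum increases by one at each step. By Section 2.2, unit vectors in $\mathcal H_n$ realize these spectra.

For the resulting design,
$$\sum_j(x-\mu_j(t))_+=\max_j\big(jx-M_j(t)\big)\le G_t(x).$$
By (2.3), this says that $\int_0^xn_t\ge\int_0^x\sum_{r\le t}s_r$ for all $x$. Integrating against $dx/x^2$ finishes the proof. □

**Lemma A.2.** *Let $Q_{-1}$ be a symmetric $k\times k$ matrix. For $0\le s\le k$, let $Q_s=Q_{s-1}+o_so_s^*$ with unit vectors $o_s\in\mathbb R^k$. Given $b\in\mathbb R$, put $\rho_s:=\|(Q_{s-1}-b-s/k)o_s\|$. Then*
$$\operatorname{dist}(o_k,o_0)\le8\pi k\sum_{s=0}^k\rho_s.$$

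*Proof.* The case $k=1$ is trivial, so let $k\ge2$. Put $U_s:=\exp(2\pi iQ_s)$ and $\zeta_s:=e^{2\pi i(b+s/k)}$.

Fix $s$, write $o=o_s$ and $v=(Q_{s-1}-b-s/k)o$, and set
$$Q':=Q_{s-1}-vo^*-ov^*+\langle v,o\rangle oo^*.$$
Then $\|Q'-Q_{s-1}\|\le2\rho_s$, and $o$ is an eigenvector of $Q'$. Hence $\exp(2\pi i(Q'+oo^*))=\exp(2\pi iQ')$. Since $\|e^{iX}-e^{iY}\|\le\|X-Y\|$ for symmetric $X,Y$, we get $\|U_s-U_{s-1}\|\le8\pi\rho_s$. The spectral theorem gives $\|(U_{s-1}-\zeta_s)o_s\|\le2\pi\rho_s$. Therefore
$$\|(U_{-1}-\zeta_s)o_s\|\le\eta:=8\pi\sum_{r=0}^k\rho_r,\qquad0\le s\le k.$$

If $k\eta\ge1$, there is nothing to prove. Otherwise, each of $\zeta_0,\dots,\zeta_{k-1}$ is within $1/k$ of an eigenvalue of $U_{-1}$. These $k$ points are at least $4/k$ apart, and $U_{-1}$ has only $k$ eigenvalues. So one simple eigenvalue is near $\zeta_0=\zeta_k$, and all the others are at distance at least $3/k$ from it. The components of $o_0$ and $o_k$ orthogonal to the corresponding eigenvector thus have norm at most $k\eta/3$. The triangle inequality gives $\operatorname{dist}(o_k,o_0)\le2k\eta/3$. □
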